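# Efficient Adaptive Federated Optimization Revisited: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jointly adaptive federated methods use adaptive optimizers on both the server and the clients. For one such family, FedAda², Lee, Sharma, Zaheer and Li state a deterministic $O(T^{-1/2})$ convergence theorem for non-convex objectives under arbitrary client sampling. We show that this theorem is false as stated, even for three convex clients in one dimension with full participation. We then give a short proof of a corrected theorem under the same assumptions. The correction is one additional term, which accounts for aggregation bias and clipping, and neither part of it can be removed. A single argument covers all learning rates, server momentum, AdaGrad or Adam on the server, and mixtures of client optimizers. When the additional term is small, we recover the stated bound without its logarithmic term.

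## 1 Introduction

In federated learning, a server trains one model from the updates of many clients, each of which takes a few steps on its own data [2]. Adaptive optimizers can be placed on the server [3], on the clients, or on both [4]. The algorithms FedAda² and FedAda²++ of Lee et al. [1] adapt on both sides, and save communication by restarting the client preconditioners in every round. Their main theorem [1, Theorem 4.1, with full versions D.6 and E.1] asserts that the smallest squared gradient norm over $T$ rounds is $O(T^{-1/2})$ for suitable learning rates.

That theorem has no proof at its stated strength, because it is false. Suppose that three clients have derivatives $\frac12,\frac12,-2$ at the current point, and that each takes one AdaGrad step with smoothing term $1$. Their directions $g/(|g|+1)$ are $\frac13,\frac13,-\frac23$, which sum to zero. The server never moves, whatever the learning rates, although the global derivative is $-\frac13$.

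In this work, we identify the missing term and prove the repaired statement. The argument rests on one observation: each server step is a combination of past gradients with non-negative weights. The inequality $(a/2-b)^2\ge0$, applied term by term, then gives the descent estimate.

The paper makes three contributions.

- We prove a corrected bound under the assumptions of [1], and give three settings in which it yields the rate $O(T^{-1/2})$ (Section 4). The proof consists of two short lemmas and uses no result from [1] (Appendix A).
- We refute the original statement, locate the invalid estimate in its proof, and show that our additional term has the right order (Section 5).
- We show that on any unclipped run where that estimate does hold, our argument gives the original bound with its explicit constants (Appendix B).

## 2 Related Work

**Bias from Local Adaptivity.** The mechanism behind our counterexample is known. Chen, Li and Li [5] give an example in which naive local AMSGrad diverges. Wang et al. [6] trace objective inconsistency to the unequal weights that clients place on their gradients. Wang et al. [4] show that restarted adaptive optimizers leave a non-vanishing bias, and remove it by a local normalization, which we reuse in Corollary 4.3(B).

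The closest example to ours is due to Chen et al. [7]. They exhibit three clients whose normalized directions cancel at a non-stationary point, and observe that a large smoothing term reduces the effect. Liu [8] proves a non-convex bound with a non-vanishing preconditioner term, for plain server averaging and small steps, and removes that term by weakening local adaptivity as the horizon grows. The rate claimed in [1] is nevertheless still quoted [9]. We know of no earlier correction or alternative proof of it.

**Convergence Proofs for Adaptive Optimizers.** The proof in [1] splits off the change in the server preconditioner and controls it with a logarithmic summation lemma, as do Défossez et al. [10] in the centralized setting. It is then adapted separately to optimizer mixtures and to Adam. Guo et al. [11] use only upper and lower bounds on the preconditioner, together with a weighted descent inequality, a recursion for the momentum error, and a step-size restriction.

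We take the use of two-sided bounds from [11]. We take the unrolling of momentum and the normalization by total weight from [1]; see also [4, 6, 10]. Applying the descent inequality to each summand of the momentum removes the splitting, the logarithmic lemma, the recursion and the step-size restriction. The analyses [10, 11] also handle stochastic gradients, which the theorem of [1] and ours do not. Error floors for biased gradient methods in general are studied in [12].

## 3 FedAda²: Joint Adaptivity as Weighted Gradient Descent

The objective is $f=\frac1N\sum_{i=1}^N F_i$ on $\mathbb R^d$, with $f_*=\inf f>-\infty$. Products, quotients, roots and inequalities of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. We write $\nabla_t=\nabla f(x_{t-1})$.

**Client Updates.** In round $t$, an arbitrary non-empty multiset $\mathcal S^t$ of clients participates. Client $i$ starts from $y_0=x_{t-1}$ and takes between $1$ and $K$ steps of the form

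$$
g_k=\nabla F_i(y_{k-1}),\qquad u_k=\sum_{j\le k}c_{k,j}\,g_j,\qquad y_k=y_{k-1}-\eta_\ell u_k. \tag{CU}
$$

A step with $\|u_k\|<\varepsilon_s$ may be *clipped*, meaning that $y_k=y_{k-1}$. The value $\varepsilon_s=0$ turns clipping off. The client returns $\Delta_i^t=w\,(y_{\rm last}-y_0)$. The vectors $c_{k,j}$ and $w$ may depend on the client and on the whole history, subject to

$$
0\le c_{k,j}\le c_+,\qquad c_{k,k}\ge c_->0,\qquad 0<\Xi^-\le w\le \Xi^+. \tag{1}
$$

Condition (1) contains the optimizer condition of [1, Theorem E.1], where $c_{k,j}=a_j/\vartheta_j$ is a ratio of two quantities bounded above and away from zero. If gradient entries are bounded by $G$, it also covers the following methods, with or without delayed preconditioner updates.

- For AdaGrad and its memory-efficient version SM3 [13], the only non-zero coefficients are $c_{k,k}=1/(\sqrt{v_k}+\varepsilon)$. The largest accumulator grows by at most $G^2$ per step, so $0\le v_k\le v_0+KG^2$.
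- For Adam, $c_{k,j}=\frac{(1-\beta_1)\beta_1^{k-j}}{(1-\beta_1^k)(\sqrt{\hat v_k}+\varepsilon)}$, and $\hat v_k$ is bounded.

**Server Updates.** Given $\beta\in[0,1)$, $\tau>0$, $\tilde v_0\ge0$ and $m_0=0$, the server computes

$$
\Delta_t=\frac1{|\mathcal S^t|}\sum_{i\in\mathcal S^t}\Delta_i^t,\qquad m_t=\beta m_{t-1}+(1-\beta)\Delta_t,\qquad x_t=x_{t-1}+\frac{\eta\, m_t}{\sqrt{\tilde v_t}+\tau}. \tag{SU}
$$

Here $\tilde v_t=\tilde v_{t-1}+\Delta_t^2$ for AdaGrad, and $\tilde v_t=\tilde\beta_2\tilde v_{t-1}+(1-\tilde\beta_2)\Delta_t^2$ with $\tilde\beta_2\in[0,1)$ for Adam.

**Aggregation Bias.** The total weight that client $i$ places on its gradients in round $t$ is

$$
P_i^t=\eta_\ell\, w\sum_k\sum_{j\le k}c_{k,j}.
$$

The server effectively averages the clients with these weights, whereas $f$ averages them equally. We measure the difference by

$$
b_t=\frac{\sum_{i\in\mathcal S^t}P_i^t\,\nabla F_i(x_{t-1})}{\sum_{i\in\mathcal S^t}P_i^t}-\nabla_t,\qquad B^2=\frac1T\sum_{t=1}^T\|b_t\|^2. \tag{2}
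$$

## 4 Convergence Analyses

As in [1], gradients are full-batch and the objectives satisfy two assumptions.

**Assumption 1 ($L$-Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded Gradients).** $\|\nabla F_i(x)\|_\infty\le G$ for all $i$ and $x$.

Below, $\lesssim$ hides a constant that depends only on $L,G,d,K,c_\pm,\Xi^\pm,\beta,\tau,\tilde v_0$ and $f(x_0)-f_*$. The claim of [1, Theorem 4.1], whose constant may also depend on $\varepsilon_s$, reads

$$
\min_{t\le T}\|\nabla_t\|^2\lesssim\frac{1+\eta^2\eta_\ell^2T+\eta\eta_\ell^2T+\eta\eta_\ell\log(1+T\eta_\ell^2)+\eta^3\eta_\ell\min\{1,\eta_\ell^2\}\,T}{\eta\min\{\eta_\ell T,\sqrt T\}}. \tag{3}
$$

The corrected statement follows. Theorem A.3 gives it with explicit constants.

**Theorem 4.1 (Simplified).** *Suppose that Assumptions 1 and 2 and condition (1) hold. For every initialization, every client sampling, all $\eta,\eta_\ell>0$ and all $T\ge1$,*

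$$
\frac1T\sum_{t=1}^T\|\nabla_t\|^2\lesssim\frac{1+\eta^2\eta_\ell^2T+\eta\eta_\ell^3T+\eta^3\eta_\ell^3T+\eta\eta_\ell T\,(B^2+\varepsilon_s^2)}{\eta\min\{\eta_\ell T,\sqrt T\}}. \tag{4}
$$

*In particular, $\eta=1$ and $\eta_\ell=T^{-1/2}$ give the bound $O(T^{-1/2}+B^2+\varepsilon_s^2)$.*

The next two results say when the original conclusions survive. All three are proved in Appendix A.

**Corollary 4.2.** *If $B^2+\varepsilon_s^2\lesssim\eta_\ell$, then (3) holds. It remains true with the minimum replaced by the average and the logarithmic term deleted.*

**Corollary 4.3.** *Let $\eta=1$ and $\varepsilon_s\le T^{-1/2}$. Then $\frac1T\sum_t\|\nabla_t\|^2=O(T^{-1/2})$ in each of the following settings.*

- *(A) Sampling is arbitrary, $\eta_\ell=T^{-1/2}$, and $\zeta:=\sup_{i,x}\|\nabla F_i(x)-\nabla f(x)\|_\infty=O(T^{-1/4})$.*
- *(B) Every round has $\mathcal S^t=[N]$, $\eta_\ell=T^{-1/2}$, and each client uses the normalization $w=1/\sum_k\sum_{j\le k}c_{k,j}$ of [4].*
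- *(C) Every round has $\mathcal S^t=[N]$, and each client takes $K$ steps of AdaGrad or SM3 with $v_0=0$, $w=1$, $\eta_\ell=T^{-1/4}$ and $\varepsilon=T^{1/4}$.*

**Discussion of the Bound.** Theorem 4.1 adds no hypothesis to those of [1]. The quantity $B$ depends on the run, but always satisfies $B\le\sqrt d\,\zeta$. Settings (B) and (C) allow arbitrarily heterogeneous clients. The proof uses the server preconditioner only through an upper and a lower bound, so AdaGrad and Adam need no separate treatment.

**Role of the Smoothing Term.** Setting (C) is the unmodified FedAda²++ algorithm [1, Algorithm 2], so under full participation the claimed rate can be reached by tuning alone. The price is that client adaptivity fades as $\varepsilon$ grows. Section 5 shows that this growth is necessary already for $K=1$.

## 5 Necessity of the Correction

### 5.1 Constructions

**Proposition 5.1.** *Fix $G,\varepsilon>0$, a number of local steps $K$, and a preconditioner delay $z\ge1$. Let all clients run the same one of AdaGrad, SM3 or Adam from zero statistics, with $w=1$. There are constants $\theta,\varepsilon_0>0$ and three convex functions on $\mathbb R$, satisfying Assumptions 1 and 2 with $L=G$, whose average has a minimizer and for which the following holds.*

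*Under full participation, for all $x_0\in[-1,1]$, $\eta>0$, $\eta_\ell\le1/K$ and $\varepsilon_s\le\varepsilon_0$, no step is clipped, and*

$$
x_t=x_0,\qquad |\nabla_t|=|b_t|=\theta\qquad\text{for all }t\ge1.
$$

*For $K=1$, we have $\theta=G^2/(3(G+2\varepsilon))$.*

*Proof.* If all gradients seen by a client equal $g$, then $u_k=g/(\sqrt{n_k}\,|g|+\varepsilon)$. Here $n_k=1$ for Adam, and $n_k=\lceil k/z\rceil$ for AdaGrad and SM3, which coincide in one dimension. Put

$$
\phi(g)=\sum_{k=1}^K\frac{g}{\sqrt{n_k}\,|g|+\varepsilon}.
$$

This function is odd and continuous, and $\phi(g)/g$ is positive and strictly decreasing for $g>0$. Choose $p\in(0,G)$ with $2\phi(p)=\phi(G)$. Then $\phi(G)/(2p)=\phi(p)/p>\phi(G)/G$, so $\theta:=(G-2p)/3>0$.

Let $\psi$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-\frac12$ otherwise. Define

$$
F_1(x)=F_2(x)=p\,\psi(x+3),\qquad F_3(x)=G\,\psi(x-3).
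$$

These functions are convex and coercive, and they satisfy both assumptions. On $[-2,2]$ their derivatives are $p,p,-G$, so $f'=-\theta$ there.

Since $|u_k|<1$ and $K\eta_\ell\le1$, induction on $k$ shows that local iterates started in $[-1,1]$ stay in $[-2,2]$. Also $|u_k|\ge\varepsilon_0:=p/(\sqrt K p+\varepsilon)$, so nothing is clipped. In a round started at $x_0$, therefore,

$$
-\sum_i\Delta_i^t=\sum_iP_i^tF_i'(x_0)=\eta_\ell\big(2\phi(p)-\phi(G)\big)=0.
$$

By induction on $t$, we get $m_t=0$, $x_t=x_0$ and $b_t=-\nabla_t=\theta$. For $K=1$, solving for $p$ gives $p=\varepsilon G/(G+2\varepsilon)$ and the stated value of $\theta$. ∎

**Failure of the Original Bound.** Fix $\varepsilon_s\in(0,\varepsilon_0]$, and take $\eta=1$ and $\eta_\ell=T^{-1/2}$. The right side of (3) is $O(T^{-1/2})$, as are the explicit bounds in [1, Theorems D.6 and E.1]. The left side equals $\theta^2$ for all $T\ge K^2$. The AdaGrad instance with $K=1$ meets the hypotheses of all three statements, so all three are false.

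**Sharpness.** In Proposition 5.1 the left side of (4) equals $B^2$ exactly. The clipping term is needed too. A single gradient-descent client with objective $\frac{\varepsilon_s}2\psi(x+3)$, where $\varepsilon_s\le2G$, and with $x_0=0$ clips every step and has $|\nabla_t|^2=\varepsilon_s^2/4$. Thus neither of the last two terms in $O(T^{-1/2}+B^2+\varepsilon_s^2)$ can be replaced by one of smaller order.

For $K=1$ without clipping, the formula for $\theta$ shows that an $O(T^{-1/2})$ bound holding uniformly over objectives in setting (C) requires $\varepsilon=\Omega(T^{1/4})$.

Finally, full participation in (B) and (C) cannot be replaced by arbitrary sampling. Take $p=G$ in the construction and always sample clients $2$ and $3$. Their updates cancel, while $f'(x_0)=G/3$.

### 5.2 The Invalid Estimate

Lee et al. observe that $\|\nabla F_i(x)-\nabla F_{i'}(y)\|\le\widetilde L\|x-y\|$ whenever $\|x-y\|\ge\eta_\ell\varepsilon_s$, where $\widetilde L=2\sqrt dG/(\eta_\ell\varepsilon_s)$. The proofs of their Theorems D.6 and E.1 infer that every local gradient $g$ from a round $r\le t$ satisfies

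$$
\|\nabla_t-g\|^2\le2\widetilde L\,\|\Phi_1^K\|^2+2L\,(t-r)^2\,\|\Phi_2^K\|^2. \tag{5}
$$

Here $\Phi_1^K=O(\eta_\ell)$ and $\Phi_2^K$ are their bounds on client and server steps.

The derivation has two faults. It applies the observation at the first local step, where $x=y$. It also passes to squared norms without squaring $\widetilde L$ and $L$. For $r=t$, the right side of (5) is $O(\eta_\ell)$, whereas the left side is $25/9$ for the third client in Section 1.

Restoring the squares does not restore the rate, since $\widetilde L^2\|\Phi_1^K\|^2$ does not tend to zero with $\eta_\ell$. One could instead assume the $\widetilde L$-inequality for all $x,y$. Taking $x=y$ then forces all client gradients to agree, so $B=0$, and Theorem 4.1 covers that reading.

## 6 Conclusion and Future Work

The convergence theorem for FedAda² needs an additional term for aggregation bias and clipping. With that term included, it follows from one elementary descent inequality, uniformly over the optimizers considered in [1]. Our bound holds for each individual run, so $B$ also counts the fluctuations caused by random client sampling. Separating these from the systematic bias would require an analysis in expectation, which we have not carried out.

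## References

[1] S. H. Lee, S. Sharma, M. Zaheer, T. Li. Efficient adaptive federated optimization. NeurIPS 2025. arXiv:2410.18117. Statement numbers refer to the NeurIPS version.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS 2017.

[3] S. Reddi, Z. Charles, M. Zaheer, Z. Garrett, K. Rush, J. Konečný, S. Kumar, H. B. McMahan. Adaptive federated optimization. ICLR 2021. arXiv:2003.00295.

[4] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305.

[5] X. Chen, X. Li, P. Li. Toward communication efficient adaptive gradient method. arXiv:2109.05109.

[6] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS 2020. arXiv:2007.07481.

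[7] E. Chen, S. Wang, D.-J. Han, S. Zehtabi, C. G. Brinton. Correcting before adapting: Gradient correction for federated adaptive optimization. arXiv:2502.02727.

[8] J. Liu. FedMIX-P: Mixing local and global preconditioners for federated vision and language model training. arXiv:2610.01515.

[9] Z. Wang, A. Dadras, A. Yurtsever. Adaptive federated optimization across smooth and nonsmooth regimes. arXiv:2610.39716.

[10] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR 2022. arXiv:2003.02395.

[11] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459.

[12] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[13] R. Anil, V. Gupta, T. Koren, Y. Singer. Memory-efficient adaptive optimization. NeurIPS 2019.

## Appendix A: Detailed Proofs

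Let $\gamma_-,\gamma_+,\Phi$ be any positive numbers such that, for every participating client in every round,

$$
P_i^t\ge\gamma_-,\qquad \eta_\ell\sum_k\sum_{j\le k}\|w\,c_{k,j}\|_\infty\le\gamma_+,\qquad\|\Delta_i^t\|\le\Phi.
$$

Since $\|g_j\|\le\sqrt dG$, the choice $\Phi=\sqrt dG\gamma_+$ is always valid, and all local iterates satisfy $\|y_k-y_0\|\le\rho:=\sqrt dG\gamma_+/\Xi^-$. By (1), we may take

$$
\gamma_-=\Xi^-c_-\eta_\ell,\qquad\gamma_+=\tfrac12K(K+1)\,\Xi^+c_+\eta_\ell,\qquad\Phi=\sqrt dG\gamma_+. \tag{6}
$$

For both server optimizers,

$$
\tau\le\sqrt{\tilde v_t}+\tau\le H:=\sqrt{\|\tilde v_0\|_\infty+T\Phi^2}+\tau\qquad(t\le T).
$$

We abbreviate

$$
s=\frac{\eta\Phi}\tau,\qquad\lambda=\frac{\eta\gamma_+}\tau,\qquad\delta=\frac{\gamma_+L\rho+\Xi^+K\eta_\ell\varepsilon_s}{\gamma_-},\qquad D=\frac{3(1-\beta)\eta\gamma_-T}{4H}.
$$

Let $P_t$ be the average of $P_i^t$ over $\mathcal S^t$, so that $\gamma_-\le P_t\le\gamma_+$, and put $\hat g_t=-\Delta_t/P_t$. The first lemma shows that $\hat g_t$ is an inexact gradient. The second is the descent estimate.

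**Lemma A.1 (Clients).** *For every $t$, $\ \|\hat g_t-\nabla_t\|\le\|b_t\|+\delta$.*

*Proof.* By (CU),

$$
\Delta_i^t+P_i^t\,\nabla F_i(x_{t-1})=\eta_\ell w\sum_k\sum_{j\le k}c_{k,j}\big(\nabla F_i(y_0)-g_j\big)+\eta_\ell w\sum_{k\text{ clipped}}u_k.
$$

The right side has norm at most $\gamma_+L\rho+\Xi^+K\eta_\ell\varepsilon_s=\gamma_-\delta$. By (2), the average of the left side over $\mathcal S^t$ is $P_t(\nabla_t+b_t-\hat g_t)$. Divide by $P_t\ge\gamma_-$. ∎

**Lemma A.2 (Server).**

$$
\frac DT\sum_{t=1}^T\|\nabla_t\|^2\le f(x_0)-f_*+\frac{LTs^2}2+\lambda(1-\beta)\sum_{t=1}^T\sum_{r=1}^t\beta^{t-r}\|\hat g_r-\nabla_t\|^2.
$$

*Proof.* Since $\|m_t\|\le\Phi$, every server step has length at most $s$. Unrolling the momentum gives

$$
x_t-x_{t-1}=-\sum_{r=1}^tW_{t,r}\,\hat g_r,\qquad W_{t,r}=\frac{\eta(1-\beta)\beta^{t-r}P_r}{\sqrt{\tilde v_t}+\tau}.
$$

The weights satisfy $0\le W_{t,r}\le\lambda(1-\beta)\beta^{t-r}$ and $\frac34W_{t,t}\ge D/T$. For real $a,b$, the inequality $(a/2-b)^2\ge0$ rearranges to

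$$
-ab\le-\tfrac34a^2+(a-b)^2.
$$

Apply this in each coordinate with $a=\nabla_t$ and $b=\hat g_r$, multiply by $W_{t,r}$, and sum over coordinates and over $r$. This yields

$$
\langle\nabla_t,\,x_t-x_{t-1}\rangle\le-\frac DT\|\nabla_t\|^2+\lambda(1-\beta)\sum_{r=1}^t\beta^{t-r}\|\hat g_r-\nabla_t\|^2.
$$

By smoothness, the left side is at least $f(x_t)-f(x_{t-1})-Ls^2/2$. Sum over $t$ and use $f(x_T)\ge f_*$. ∎

**Theorem A.3 (Full Version).** *Suppose that Assumptions 1 and 2 and condition (1) hold, and let $q_\beta=\beta(1+\beta)/(1-\beta)^2$. Then*

$$
\frac1T\sum_{t=1}^T\|\nabla_t\|^2\le\frac{f(x_0)-f_*+\frac12LTs^2+3\lambda T\,\big(B^2+\delta^2+q_\beta L^2s^2\big)}{D}.
$$

*Proof.* Server steps have length at most $s$, so $\|\nabla_r-\nabla_t\|\le Ls(t-r)$ for $r\le t$. Together with Lemma A.1, this gives

$$
\|\hat g_r-\nabla_t\|^2\le3\big(\|b_r\|^2+\delta^2+L^2s^2(t-r)^2\big).
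$$

Substitute this into Lemma A.2. For each fixed $r$, sum over $t\ge r$ using $(1-\beta)\sum_{n\ge0}\beta^n=1$ and $(1-\beta)\sum_{n\ge0}n^2\beta^n=q_\beta$. ∎

*Proof of Theorem 4.1.* With the values (6), we have $s,\lambda\lesssim\eta\eta_\ell$, $\ \delta\lesssim\eta_\ell+\varepsilon_s$ and $H\lesssim1+\eta_\ell\sqrt T$. The last bound gives $D\gtrsim\eta\min\{\eta_\ell T,\sqrt T\}$. Now apply Theorem A.3. ∎

*Proof of Corollary 4.2.* If $\eta_\ell\le1$, each term in the numerator of (4) is at most a constant times a non-logarithmic term in that of (3). If $\eta_\ell>1$, the term $\eta\eta_\ell^2T$ alone makes the fraction in (3) at least $1$, while $\|\nabla_t\|^2\le dG^2$. ∎

*Proof of Corollary 4.3.* In (A), each coordinate of $b_t$ is a convex combination of numbers in $[-\zeta,\zeta]$, so $B^2\le d\zeta^2$. In (B), the weight satisfies $2/(K(K+1)c_+)\le w\le1/c_-$, so (1) holds. Moreover $P_i^t=\eta_\ell$ for all $i$, so $B=0$. Theorem 4.1 settles both cases.

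In (C), the constants $c_\pm$ vary with $T$, so we use Theorem A.3 with

$$
\gamma_-=\frac{K\eta_\ell}{\sqrt KG+\varepsilon},\qquad\gamma_+=\frac{K\eta_\ell}\varepsilon,\qquad\Phi=\sqrt dG\gamma_+,\qquad\Xi^\pm=1.
$$

Fix a coordinate. The normalized weights $\pi_i=P_i^t/\sum_{i'}P_{i'}^t$ sum to $1$, and each is at least $\gamma_-/(N\gamma_+)$. Hence

$$
\sum_i\Big|\pi_i-\frac1N\Big|=2\sum_i\Big(\frac1N-\pi_i\Big)_+\le2\Big(1-\frac{\gamma_-}{\gamma_+}\Big),\qquad\text{so}\qquad B\le\frac{2\sqrt{dK}\,G^2}{\sqrt KG+\varepsilon}.
$$

For the stated parameters, $\gamma_\pm,\Phi,\rho,s,\lambda$ are all $\Theta(T^{-1/2})$. Also $H=\Theta(1)$ and $B,\delta=O(T^{-1/4})$. The numerator in Theorem A.3 is therefore $O(1)$, while $D=\Theta(\sqrt T)$. ∎

## Appendix B: Explicit Constants for Blended Optimization and SM3

This appendix is not needed for Theorem 4.1. It checks that the shorter argument loses nothing in the constants. Like the written proof in [1], it treats runs in which no step is clipped. Put $\kappa=\gamma_+/\gamma_-$.

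**Proposition B.1.** *In the setting of Theorem A.3, suppose that no step is clipped. Suppose also that, for some $A_1,A_2\ge0$ and all $r\le t\le T$, every local gradient $g$ from round $r$ satisfies $\|\nabla_t-g\|^2\le2A_1+2A_2(t-r)^2$. Then*

$$
\frac1T\sum_{t=1}^T\|\nabla_t\|^2\le\frac{f(x_0)-f_*+\frac12LTs^2+2\kappa\lambda T\big((1-\beta^T)A_1+q_\beta A_2\big)}D.
$$

*Proof.* Without clipping, $\hat g_r$ is a coordinatewise convex combination of the local gradients of round $r$, with weights $\eta_\ell wc_{k,j}/(|\mathcal S^r|P_r)$. The sup-norms of these weights sum to at most $\kappa$. Jensen's inequality in each coordinate gives

$$
\|\hat g_r-\nabla_t\|^2\le2\kappa\big(A_1+A_2(t-r)^2\big).
$$

Substitute this into Lemma A.2 and sum over $r$ for each $t$. ∎

**Comparison with [1].** Theorem E.1 of [1] corresponds to the values (6), with $c_-=\min_la_l/\max_lM_l$ and $c_+=\max_lA_l/\min_lm_l$ in its notation. Theorem D.6 corresponds to

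$$
\gamma_-=\frac{K\eta_\ell}{\sqrt{v_0+dKG^2}+\varepsilon},\qquad\gamma_+=\frac{K\eta_\ell}{\sqrt{v_0}+\varepsilon}.
$$

In both, $\|\Phi_1^K\|$ plays the role of $\Phi$. Both state the bound $(\Psi_1+\dots+\Psi_5)/\Psi_6$, where $\Psi_5\ge0$ is the logarithmic term and, in our notation,

$$
\Psi_1=f(x_0)-f_*,\qquad\Psi_2=dLTs^2,\qquad\Psi_6=D,
$$

$$
\Psi_3=2\kappa\lambda T(1-\beta^T)\,\widetilde L\|\Phi_1^K\|^2,\qquad\Psi_4=2\kappa\lambda T(1-\beta)c(\beta)\,L\|\Phi_2^K\|^2.
$$

Their constant $c(\beta)$ is an initial segment of $\sum_nn^2\beta^n$ plus an upper bound on its tail, so $q_\beta\le(1-\beta)c(\beta)$.

Estimate (5) is the hypothesis of Proposition B.1 with $A_1=\widetilde L\|\Phi_1^K\|^2$ and $A_2=L\|\Phi_2^K\|^2$. On every unclipped run where it holds, we therefore obtain

$$
\frac1T\sum_{t=1}^T\|\nabla f(x_{t-1})\|^2\le\frac{\Psi_1+\Psi_2/(2d)+\Psi_3+\Psi_4}{\Psi_6},
$$

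which implies the bound stated in [1].
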